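\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\SM}{\mathscr{S}_{\mathscr{M}}}
\newcommand{\PC}{\mathscr{P}_{\mathscr{C}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

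\begin{document}

\title{\bfseries A short proof of weak convergence for a projection algorithm with momentum for quasimonotone variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short proof of the weak convergence theorem of Kumar, Soe and Vetrivel \cite{KSV} for a projection algorithm with momentum terms and adaptive step sizes. After a change of variable, the iteration is controlled by a sum of three squares. Weak cluster points are then identified by applying quasimonotonicity on a small ball. The proof uses no auxiliary convergence result other than Opial's lemma, and it enlarges the range of the step size parameter from $\sigma<\frac{1}{3(1+\theta)}$ to $\sigma<\frac{1}{2(1+\theta)}$. Two hypotheses are misstated in \cite{KSV}. We restore their standard meaning, and show by examples that the theorem is false if either is read literally.
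\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47J20, 49J40, 65K15.

\section{Introduction}
Throughout, $\sH$ is a real Hilbert space, $\sC\subset\sH$ is nonempty, closed and convex, and $\sA:\sH\to\sH$ is continuous. The variational inequality problem (VIP) asks for a point $p\in\sC$ with
\begin{equation}\label{vip}
\ip{\sA p}{x-p}\geq 0\quad\forall x\in\sC.
\end{equation}

For monotone Lipschitz operators, Korpelevich's method \cite{Kor} solves \eqref{vip} with two projections and two evaluations of $\sA$ per step. Popov \cite{Pop} saved one evaluation, and Tseng \cite{Tse} saved one projection. The forward-reflected-backward method of Malitsky and Tam \cite{MT} saves both:
\begin{equation}\label{frb}
v_{k+1}=\PC\big(v_k-\lambda_k\sA v_k-\lambda_{k-1}(\sA v_k-\sA v_{k-1})\big).
\end{equation}
B\"ohm et al.\ \cite{BSCB} observed that \eqref{frb} is Tseng's method with a recycled operator value:
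\begin{equation}\label{fbfp}
\left\{
\begin{aligned}
v_{k+1}&=\PC(z_k-\lambda_k\sA v_k),\\
z_{k+1}&=v_{k+1}-\lambda_k(\sA v_{k+1}-\sA v_k).
\end{aligned}
\right.
\end{equation}
Versions of \eqref{frb} with momentum are studied in \cite{MBG,YAS}.

When $\sA$ is only quasimonotone, one works with the Minty problem \eqref{minty} below, as in Ye and He \cite{YH} and Liu and Yang \cite{LY}. Izuchukwu et al.\ \cite{ISY} treated \eqref{frb} in this setting. Kumar, Soe and Vetrivel \cite[Theorem 3.7]{KSV} then proved weak convergence for a variant with two momentum terms and a step size rule related to that of Hoai \cite{Hoai}. Their Lyapunov function extends that of \cite{MT}. It has five terms, including an inner product of unknown sign, so that its decrease and its nonnegativity require separate estimates \cite[(13)--(26)]{KSV}. For the main part of the analysis of cluster points they refer to \cite[Lemma 4.2]{ISY}. The usual argument for that step, written out for instance in \cite[Lemma 4.3]{PLA}, involves two nested case distinctions and a sequence of perturbed test points.

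We simplify both parts. Adapting the variable $z_k$ of \eqref{fbfp} to the momentum, we write the projection step as a single inequality in which the reflection and the momentum enter in the same form. One identity handles both, and the remainder produced by the momentum has a favourable sign and is discarded. The resulting Lyapunov function is a sum of squares. For the cluster points, we show that a violation of the Minty inequality persists on a ball, which forces $\sA v_k\to0$ along the subsequence. No case distinction is needed. We also dispense with the eventual monotonicity of the step sizes asserted in \cite[Lemma 3.2]{KSV}, which can fail. The statement in \cite{KSV} itself needs two corrections, explained in Remark \ref{rem:hyp}.

Section \ref{sec:2} fixes the terminology, and Section \ref{sec:3} contains the whole proof. Section \ref{sec:4}, which the proof does not use, gives the counterexamples. Section \ref{sec:5} concludes.

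\section{Preliminaries}\label{sec:2}
Weak convergence is denoted by $\rightharpoonup$.

\begin{definition}
Let $\sD\subset\sH$. We call $\sA$
\begin{enumerate}[(i)]
\item $L$-Lipschitz continuous on $\sD$, where $L>0$, if $\norm{\sA x-\sA y}\leq L\norm{x-y}$ for all $x,y\in\sD$;
\item quasimonotone on $\sD$ if, for all $x,y\in\sD$, the inequality $\ip{\sA y}{x-y}>0$ implies $\ip{\sA x}{x-y}\geq0$.
\end{enumerate}
\end{definition}

We write $\sS$ for the solution set of \eqref{vip}, and $\SM$ for the set of $p\in\sC$ that solve the Minty VIP
\begin{equation}\label{minty}
\ip{\sA x}{x-p}\geq0\quad\forall x\in\sC.
\end{equation}
Replacing $x$ by $p+t(x-p)$, dividing by $t$ and letting $t\downarrow0$ shows that $\SM\subset\sS$. The metric projection $\PC$ onto $\sC$ satisfies
\begin{equation}\label{proj}
\ip{y-\PC y}{\PC y-x}\geq0\quad\forall y\in\sH,\ x\in\sC.
\end{equation}
Expanding the squares gives, for all $a,b,c,p\in\sH$,
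\begin{equation}\label{four}
2\ip{a-b}{c-p}=\norm{a-p}^2-\norm{b-p}^2+\norm{b-c}^2-\norm{a-c}^2.
\end{equation}
We also need Opial's lemma.

\begin{lemma}[{\cite[Lemma 2.39]{BC}}]\label{opial}
Let $\emptyset\neq\mathscr{M}\subset\sH$ and $(v_k)\subset\sH$. If $\norm{v_k-p}$ converges for each $p\in\mathscr{M}$, and the limit of each weakly convergent subsequence of $(v_k)$ lies in $\mathscr{M}$, then $(v_k)$ converges weakly to a point of $\mathscr{M}$.
\end{lemma}

\section{Main results}\label{sec:3}
We work under the following assumptions.
\begin{enumerate}[(a)]
\item\label{as:a} $\SM\neq\emptyset$.
\item\label{as:b} $\sA$ is $L$-Lipschitz continuous on $\sC$.
\item\label{as:c} If $(x_k)\subset\sC$ and $x_k\rightharpoonup p$, then $\norm{\sA p}\leq\liminf_{k}\norm{\sA x_k}$.
\item\label{as:d} $\sA$ is quasimonotone on a set $\sD\supset\sC$ such that $\sC\cap\inte\sD$ is dense in $\sC$.
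\end{enumerate}
The set $\sD$ may be $\sH$, or any neighbourhood of $\sC$, or $\sC$ itself if $\inte\sC\neq\emptyset$. The algorithm is that of \cite{KSV}, where the stronger restriction $\sigma<\frac1{3(1+\theta)}$ is imposed.

\begin{algorithm}[H]
\caption{Projection algorithm with momentum \cite{KSV}}\label{alg}
\textbf{Initialization}: Take $\theta\geq0$, $\lambda_0=\lambda_1>0$, $0<\sigma<\frac{1}{2(1+\theta)}$, a summable sequence $\gamma_k\geq0$, and $v_0,v_1,u_1\in\sH$. For $k=1,2,\dots$ perform the following steps.

\smallskip
\textbf{Step 1}: Put
\[
w_k=\frac{v_k+\theta u_k}{1+\theta},\qquad
v_{k+1}=\PC\big(w_k-\lambda_k\sA v_k-\lambda_{k-1}(\sA v_k-\sA v_{k-1})\big),\qquad
u_{k+1}=\frac{v_{k+1}+\theta u_k}{1+\theta}.
\]
\textbf{Step 2}: Put
\[
\lambda_{k+1}=
\begin{cases}
\sigma\dfrac{\norm{v_{k+1}-v_k}}{\norm{\sA v_{k+1}-\sA v_k}}&\text{if }\lambda_k\norm{\sA v_{k+1}-\sA v_k}>\sigma\norm{v_{k+1}-v_k},\\[2ex]
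(1+\gamma_k)\lambda_k&\text{otherwise}.
\end{cases}
\]
\end{algorithm}

\begin{remark}\label{rem:hyp}
Assumptions \ref{as:a} and \ref{as:b} are as in \cite{KSV}. The other two differ from the printed text as follows.
\begin{enumerate}[(i)]
\item In \cite{KSV}, assumption \ref{as:c} is printed without the operator $\sA$, and in that form it always holds. The proof there uses the form above; see \cite[(28)]{KSV}.
\item In \cite[Definition 2.1]{KSV}, quasimonotonicity is defined on all of $\sH$, whereas the assumption says ``on $\sC$''. Our \ref{as:d} covers the first reading, and covers the second whenever $\inte\sC\neq\emptyset$.
\end{enumerate}
Assumptions \ref{as:c} and \ref{as:d} with $\sD=\sH$ are the standard ones; see \cite[Assumption 1]{PLA}. Examples \ref{ex:d} and \ref{ex:c} show that neither correction can be omitted.
\end{remark}

We begin with the step sizes.

\begin{lemma}\label{lem:step}
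Assume \ref{as:b}, and let $\sigma'>\sigma$. Then $\inf_k\lambda_k>0$ and, for all large $k$,
\begin{equation}\label{step}
\lambda_k\norm{\sA v_{k+1}-\sA v_k}\leq\sigma'\norm{v_{k+1}-v_k}.
\end{equation}
\end{lemma}

\begin{proof}
Every $\lambda_k$ is positive. For $k\geq2$ we have $v_k,v_{k+1}\in\sC$, so $\lambda_{k+1}\geq\min\{\lambda_k,\sigma/L\}$. Hence $\inf_k\lambda_k>0$. Moreover, $\lambda_{k+1}\leq(1+\gamma_k)\lambda_k$ always, and $\lambda_{k+1}<(\sigma/\sigma')\lambda_k$ whenever \eqref{step} fails. As $\prod_k(1+\gamma_k)<\infty$, infinitely many failures would force $\lambda_k\to0$.
\end{proof}

The next lemma contains everything we need about the iterates.

\begin{lemma}\label{lem:main}
Assume \ref{as:a} and \ref{as:b}. Then $(v_k)$ is bounded, $u_k-v_k\to0$, the sequence $\norm{v_k-p}$ converges for each $p\in\SM$, and
\begin{equation}\label{approx}
\limsup_{k\to\infty}\,\ip{\sA v_k}{v_k-x}\leq0\quad\forall x\in\sC.
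\end{equation}
\end{lemma}

\begin{proof}
Put
\[
z_k:=v_k-(1+\theta)\lambda_{k-1}(\sA v_k-\sA v_{k-1}),\qquad\mu:=\theta(1+\theta),
\]
and let $y_k$ be the point projected in Step 1. Since $u_k-v_{k+1}=(1+\theta)(u_k-u_{k+1})$,
\begin{align*}
(1+\theta)(y_k-v_{k+1})&=z_k-v_{k+1}+\theta(u_k-v_{k+1})-(1+\theta)\lambda_k\sA v_k\\
&=z_k-z_{k+1}+\mu(u_k-u_{k+1})-(1+\theta)\lambda_k\sA v_{k+1}.
\end{align*}
Thus \eqref{proj} says that, for all $x\in\sC$,
\begin{equation}\label{key}
(1+\theta)\lambda_k\ip{\sA v_{k+1}}{v_{k+1}-x}\leq\ip{z_k-z_{k+1}}{v_{k+1}-x}+\mu\ip{u_k-u_{k+1}}{v_{k+1}-x}.
\end{equation}

Take $x=p\in\SM$, so that the left side is nonnegative, and apply \eqref{four} to both terms on the right. The point $u_{k+1}$ lies between $u_k$ and $v_{k+1}$, so the remainder $\norm{u_{k+1}-v_{k+1}}^2-\norm{u_k-v_{k+1}}^2$ is nonpositive and may be dropped. This leaves
\[
\norm{z_{k+1}-p}^2+\mu\norm{u_{k+1}-p}^2\leq\norm{z_k-p}^2+\mu\norm{u_k-p}^2+\norm{z_{k+1}-v_{k+1}}^2-\norm{z_k-v_{k+1}}^2.
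\]
Fix $q$ with $(1+\theta)\sigma<q<\frac12$. Lemma \ref{lem:step} gives $\norm{z_{k+1}-v_{k+1}}\leq q\norm{v_{k+1}-v_k}$ for large $k$. For such $k$, the quantity
\[
E_k:=\norm{z_k-p}^2+\mu\norm{u_k-p}^2+\norm{z_k-v_k}^2
\]
therefore satisfies
\begin{equation}\label{descent}
E_k-E_{k+1}\geq\norm{z_k-v_k}^2+\norm{z_k-v_{k+1}}^2-2\norm{z_{k+1}-v_{k+1}}^2\geq\Big(\frac12-2q^2\Big)\norm{v_{k+1}-v_k}^2,
\end{equation}
where we used $\norm{a}^2+\norm{b}^2\geq\frac12\norm{a-b}^2$.

Hence $(E_k)$ converges and $v_{k+1}-v_k\to0$. It follows that $z_k-v_k\to0$ and that $(v_k)$ is bounded. Also $u_k-v_k\to0$, because
\[
\norm{u_{k+1}-v_{k+1}}\leq\frac{\theta}{1+\theta}\big(\norm{u_k-v_k}+\norm{v_{k+1}-v_k}\big)\quad\text{and}\quad\frac{\theta}{1+\theta}<1.
\]
Consequently $E_k-(1+\mu)\norm{v_k-p}^2\to0$, so $\norm{v_k-p}$ converges. Finally, $z_k-z_{k+1}$ and $u_k-u_{k+1}$ tend to $0$, so \eqref{key} and $\inf_k\lambda_k>0$ yield \eqref{approx}.
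\end{proof}

\begin{theorem}\label{thm}
Assume \ref{as:a}--\ref{as:d}, and suppose that $\sA x\neq0$ for all $x\in\sC$. Then the sequences $(v_k)$, $(w_k)$ and $(u_k)$ of Algorithm \ref{alg} have a common weak limit, which belongs to $\SM\subset\sS$.
\end{theorem}

\begin{proof}
Let $v_{k_i}\rightharpoonup p$. Then $p\in\sC$, as $\sC$ is closed and convex. Suppose that $p\notin\SM$, that is, $\ip{\sA x}{p-x}>0$ for some $x\in\sC$. By continuity and \ref{as:d}, we may take $x\in\sC\cap\inte\sD$. Now $\ip{\sA x}{v_{k_i}-x}$ has a positive limit, $\sA$ is continuous at $x$, and $(v_k)$ is bounded. So there are $r>0$ and $i_0$ such that
\[
y\in\sD\quad\text{and}\quad\ip{\sA y}{v_{k_i}-y}>0\qquad\text{whenever }\norm{y-x}\leq r\text{ and }i\geq i_0.
\]
Quasimonotonicity gives $\ip{\sA v_{k_i}}{v_{k_i}-y}\geq0$ for these $y$ and $i$. Minimizing over $y$, we obtain
\begin{equation}\label{ball}
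r\norm{\sA v_{k_i}}\leq\ip{\sA v_{k_i}}{v_{k_i}-x}\quad\forall i\geq i_0.
\end{equation}
By \eqref{approx}, $\sA v_{k_i}\to0$. Then \ref{as:c} gives $\sA p=0$, a contradiction. Thus $p\in\SM$.

By Lemmas \ref{lem:main} and \ref{opial}, $(v_k)$ converges weakly to a point of $\SM$. Since $u_k-v_k\to0$ and $w_k$ lies between $u_k$ and $v_k$, the other two sequences have the same weak limit.
\end{proof}

\begin{remark}
The ingredients have the following origins.
\begin{enumerate}[(i)]
\item For $\theta=0$, the sequence $(z_k)$ is that of \eqref{fbfp}; see \cite{BSCB} and, in the unconstrained case, \cite[Remark 2.1]{MT}. Inequality \eqref{key} describes an inexact proximal step for the pair $(z_k,u_k)$, and estimating such a step by \eqref{four} follows Solodov and Svaiter \cite{SS}.
\item The passage to \eqref{ball} is a sequential form of the perturbation arguments used for exact solutions of quasimonotone VIPs \cite{AH,HS}. Ball estimates of the same kind are familiar from subgradient methods for quasiconvex functions \cite{Kiw}.
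\item Lemma \ref{lem:step} rests on the familiar fact that step sizes with summable growth and a positive lower bound cannot shrink by a fixed factor infinitely often; compare \cite{Hoai,LY}.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:4}
The first two examples justify Remark \ref{rem:hyp}, and the third concerns the step sizes. All three use parameters allowed in \cite{KSV}.

\begin{example}[Quasimonotonicity on $\sC$ alone is not enough]\label{ex:d}
Let $\sH=\mathbb{R}^2$, $\sC=[-1,1]\times\{0\}$ and $\sA(s,t)=(s^2,1)$. For $x=(s,0)$ and $x'=(s',0)$ we have $\ip{\sA x}{x'-x}=s^2(s'-s)$. Hence $\sA$ is quasimonotone on $\sC$ and $\SM=\{(-1,0)\}$. Assumptions \ref{as:a}--\ref{as:c} hold, and $\sA$ has no zero. But if $v_0=v_1=u_1=(0,0)$, then every iterate equals $(0,0)\notin\SM$.
\end{example}

\begin{example}[Assumption \ref{as:c} cannot be dropped]\label{ex:c}
We first construct a divergent sequence, and then an operator that generates it. Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $1$, and regard $\sH=L^2(\nu;\mathbb{C})\times\mathbb{R}^2$ as a real Hilbert space. Put
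\[
\sC=\{v=(f,t,r):\norm{v}\leq3,\ r\geq0\},\qquad\sB(f,t,r)=(Jf,t,1),\qquad(Jf)(s)=-\mathrm{i}sf(s).
\]
The operator $\sB$ is monotone and $1$-Lipschitz, has no zero, and satisfies $\norm{\sB v}\leq4$ on $\sC$. Let $\lambda=1/100$, $t_0=t_1=1$, $f_0=f_1=1$, and
\[
t_{k+1}=t_k-\lambda(2t_k^2-t_{k-1}^2),\qquad f_{k+1}=f_k-\lambda J(2t_kf_k-t_{k-1}f_{k-1}).
\]
Write $\varepsilon_k=\lambda t_k$. Both $t_k$ and $f_k(s)$ solve $\xi_{k+1}=\xi_k+\zeta(2\varepsilon_k\xi_k-\varepsilon_{k-1}\xi_{k-1})$, with $\zeta=-1$ and $\zeta=\mathrm{i}s$ respectively. We claim that, for these $\zeta$ and all $k\geq1$,
\begin{equation}\label{ratio}
0<\varepsilon_k\leq\lambda,\qquad\xi_k\neq0,\qquad\Big|\frac{\xi_{k+1}}{\xi_k}-1-\zeta\varepsilon_k\Big|\leq5\varepsilon_k^2.
\end{equation}
This is clear for $k=1$. If it holds for $k-1$, then $0<\varepsilon_k\leq\varepsilon_{k-1}$, and both $\varepsilon_k/\varepsilon_{k-1}$ and $\xi_k/\xi_{k-1}$ lie within $2\varepsilon_{k-1}$ of $1$. The modulus in \eqref{ratio} is then at most
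\[
\varepsilon_k\Big|1-\frac{\varepsilon_{k-1}\xi_{k-1}}{\varepsilon_k\xi_k}\Big|\leq\varepsilon_k\big((1-2\varepsilon_{k-1})^{-2}-1\big)\leq\frac{4\varepsilon_k^2}{(1-2\lambda)^3}\leq5\varepsilon_k^2,
\]
which proves the claim.

For $\zeta=-1$, \eqref{ratio} gives $\frac12\varepsilon_k^2\leq\varepsilon_k-\varepsilon_{k+1}\leq2\varepsilon_k^2$. The first inequality yields $\sum_{k\geq1}\varepsilon_k^2\leq2\lambda$, so $\varepsilon_k\to0$. The second then forces $\prod_k(1-2\varepsilon_k)=0$, so $T_k:=\sum_{j=1}^{k-1}\varepsilon_j\to\infty$. For $\zeta=\mathrm{i}s$, \eqref{ratio} gives $|\log(f_{k+1}(s)/f_k(s))-\mathrm{i}s\varepsilon_k|\leq9\varepsilon_k^2$. Hence
\[
f_k(s)=\exp\big(\mathrm{i}sT_k+h_k(s)\big),\quad\text{where $(h_k)$ converges uniformly and }|h_k|\leq18\lambda.
\]
In particular $\frac12\leq|f_k|\leq2$, and $v_k:=(f_k,t_k,0)\in\sC$. Since $T_k\to\infty$ with increments tending to $0$, the numbers $f_k(1)$ do not converge. Thus $(v_k)$ is not weakly convergent. On $[0,1)$, the functions $f_k$ tend weakly to $0$ by the Riemann--Lebesgue lemma, and have norm at least $\frac12$. So no subsequence of $(v_k)$ converges in norm, and $V=\{v_k:k\geq0\}$ is closed.

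For $v=(f,t,r)$, define
\[
\varphi(v)=|t|+\dist(v,V),\qquad\sA v=\varphi(v)\sB v.
\]
The function $\varphi$ is positive and $2$-Lipschitz on $\sH$, and is at most $9$ on $\sC$. Hence $\sA$ is continuous and quasimonotone on $\sH$, has no zero, and is $17$-Lipschitz on $\sC$. Also $0\in\SM$, since $\ip{\sA v}{v}=\varphi(v)(t^2+r)\geq0$ on $\sC$.

Run Algorithm \ref{alg} from $v_0,v_1$ with $\theta=0$, $\gamma_k=0$, $\sigma=\frac14$ and $\lambda_0=\lambda_1=\lambda$. As $17\lambda<\sigma$, the step size never changes. As $\varphi(v_k)=t_k$,
\[
v_k-\lambda(2\sA v_k-\sA v_{k-1})=\big(f_{k+1},\,t_{k+1},\,-\lambda(2t_k-t_{k-1})\big).
\]
The last coordinate is negative, so the projection of this point onto $\sC$ is $v_{k+1}$. The algorithm therefore generates $(v_k)$, which has no weak limit.
\end{example}

\begin{example}[The step sizes need not be eventually nondecreasing]
Let $\sH=\mathbb{R}^2$, $\sC=\mathbb{R}\times\{0\}$ and $\sA(s,t)=(s,1)$, so that Theorem \ref{thm} applies. Take $\theta=0$, $\lambda_0=\lambda_1=\sigma=\frac14$, $\gamma_k=2^{-k}$ and $v_0=v_1=(1,0)$. Then $\norm{\sA v_{k+1}-\sA v_k}=\norm{v_{k+1}-v_k}$, $\lambda_k\geq\sigma$, and $v_k=(s_k,0)$ with
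\[
s_{k+1}=s_k-\lambda_ks_k-\lambda_{k-1}(s_k-s_{k-1}).
\]
If $(\lambda_k)$ were eventually nondecreasing, only the second branch of Step 2 would occur from some index on. For large $k$ this gives $\lambda_k>\sigma$, hence $s_{k+1}=s_k$, and hence $s_k=0$. Solving the recursion backwards yields $s_1=0$, a contradiction.
\end{example}

\section{Conclusion}\label{sec:5}
The weak convergence of Algorithm \ref{alg} comes down to inequality \eqref{key}. Tested at a Minty solution, it makes a sum of three squares decrease. Tested at an arbitrary point of $\sC$ and combined with \eqref{ball}, it shows that every weak cluster point is a Minty solution or a zero of $\sA$. This proves the theorem of \cite{KSV}, with the two necessary corrections to its hypotheses, for every $\theta\geq0$ and a larger range of $\sigma$.

\end{document}
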